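# Bregman Projections over Submodular Base Polytopes Are Ordered by Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bregman projection of a point onto a submodular base polytope changes with the mirror map. We show that it changes in a predictable direction: the Arrow–Pratt order on uniformly separable mirror maps induces the majorization order on their projections. In particular, on every polymatroid the Itakura–Saito projection of a point is majorized by its KL projection, which is majorized by its Euclidean projection. No other down-closed convex body has this property. We also find the two extremes over all mirror maps, and a sharp dimension-free bound on how far the projection can move. For cardinality-based functions on $n$ elements, a chain of mirror maps visits at most $n$ faces, and the faces for $m$ maps can be found by solving $O(n\log m)$ univariate equations instead of $O(nm)$. For general submodular functions, $2^{n/2}$ faces can occur between the Euclidean and the KL projection.

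## 1 Introduction

To run mirror descent over a polytope, one chooses a mirror map and repeatedly projects under its Bregman divergence. The usual choices are *uniformly separable*: they have the form $\sum_e w(x_e)$ for a single strictly convex $w$ (see Table 1). When the decisions are rankings, $k$-subsets or spanning trees, the polytope is the base polytope of a submodular function. Gupta, Goemans and Jaillet [12] gave the INC-FIX algorithm for projecting onto such polytopes. They illustrate it by plotting the projections of one vector under four divergences, and observe that all four rank the coordinates in the same way. That observation relies on the symmetry of their polytope. We ask what relates the projections of one point under different mirror maps when the submodular function is arbitrary.

Two lines of earlier work come close. The first starts from Fujishige's minimum norm base [10], which is majorized by every other base [6, 19] and therefore minimizes many objectives at once. Frank and Murota [9] develop the integral version, and Schoot Uiterkamp [18] characterizes submodular polyhedra by the existence of such elements. These results concern objectives that *share* a minimizer. They do not compare two different minimizers when neither is least majorized.

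The second line is the theory of rationing. Under a single budget constraint, a Bregman projection is an equal sacrifice rule [21], and majorization comparisons between such rules are known [16, 4, 20]. Those comparisons use the fact that the allocations are all sorted in the same order. Rationing rules have been extended to bipartite networks [15], but we know of no majorization comparison of the KL and Euclidean projections even there. The common order is lost as soon as there are two constraints. On $\{x\ge0: x_1+x_2\le 10,\ x_1+x_2+x_3\le 12\}$, the point $(14,6,4)$ has Euclidean projection $(9,1,2)$ and KL projection $(7,3,2)$.

We prove that the comparison holds nevertheless. On every polymatroid, and for every positive vector $y$,
$$\Pi_{\rm IS}(y)\ \prec\ \Pi_{\rm KL}(y)\ \prec\ \Pi_{\rm Euc}(y), \tag{1}$$
where $\prec$ denotes majorization. From left to right, the entropy is therefore nonincreasing and every $\ell_p$ norm is nondecreasing. More generally, two mirror maps can be compared in this way exactly when their derivatives are ordered by risk aversion in the sense of Arrow and Pratt [17]. The least majorized base is the limit at one end of this order, and a greedy vertex is the limit at the other. Among down-closed convex bodies, the second relation in (1) characterizes polymatroids.

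Further, we study the face that contains the projection, which is what combinatorial projection algorithms search for. For cardinality-based functions, the pooling algorithms of [13, 14] improve on [12] and solve $O(n)$ univariate equations per mirror map. We show that $O(n\log m)$ equations determine the faces for a whole chain of $m$ maps, such as a grid of values of $\beta$ in Table 1. For general submodular functions, the number of faces along the same family can be exponential.

Table 1: Mirror maps. A map $w$ is more risk averse than $v$ when $w''/v''$ is nonincreasing.

| Divergence | $w''(u)$ | Domain | More risk averse than |
|---|---|---|---|
| Squared Euclidean | $1$ | $\mathbb R$ | |
| Logistic | $1/(u(1-u))$ | $(0,1)$ | |
| Generalized KL | $1/u$ | $(0,\infty)$ | Euclidean, logistic |
| Itakura–Saito (IS) | $1/u^2$ | $(0,\infty)$ | all of the above |
| Power map $w_\beta$ | $u^{\beta-2}$ | $(0,\infty)$, with $0$ added if $\beta>1$ | $w_\gamma$ for $\gamma\ge\beta$ |

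## 2 Comparing Projections on Base Polytopes

Let $E$ be a set of $n$ elements and let $f:2^E\to\mathbb R$ be submodular with $f(\emptyset)=0$. We write $x(S)=\sum_{e\in S}x_e$, and use $\chi_S$ and $\chi_e$ for characteristic vectors. The base polytope is
$$B(f)=\{x\in\mathbb R^E: x(S)\le f(S)\ \forall S\subseteq E,\ x(E)=f(E)\}.$$
For monotone $f$, the polymatroid is $P(f)=\{x\ge 0: x(S)\le f(S)\ \forall S\}$. A set $S$ is *tight* for $x$ if $x(S)=f(S)$. We use the optimality condition behind the greedy algorithm [7, 11]:

> **(G)** A base $x$ minimizes $a^Tx$ over $B(f)$ if and only if every sublevel set $\{e:a_e\le s\}$ is tight for $x$.

We write $x\prec z$, and say that $x$ is *majorized* by $z$, if $\sum_e\rho(x_e)\le\sum_e\rho(z_e)$ for every convex $\rho:\mathbb R\to\mathbb R$. Equivalently, $x(E)=z(E)$ and, for each $k$, the sum of the $k$ largest entries of $x$ is at most that of $z$.

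A *mirror map* is a strictly convex, continuously differentiable function $w$ on an interval $I_w$. For $y\in I_w^E$, the projection $\Pi_w(y)$ minimizes
$$D_w(x,y)=\sum_e \big(w(x_e)-w(y_e)-w'(y_e)(x_e-y_e)\big)$$
over $B(f)\cap I_w^E$. We assume throughout that either $B(f)\subseteq I_w^E$ or the minimum is attained in the interior of $I_w^E$. For the maps of Table 1, this holds whenever $f$ is monotone and $B(f)$ meets that interior. Under this assumption $x=\Pi_w(y)$ satisfies (G) for its *gradient* $a_e=w'(x_e)-w'(y_e)$.

We write $w\unrhd v$, and call $w$ *more risk averse* than $v$, if $w'=\tau\circ v'$ on $I_w\cap I_v$ for a concave function $\tau$. A *chain* is a linearly ordered family of maps, each more risk averse than all earlier ones. Proofs of the results below are in Appendix A.

**Key idea of the comparison:** Each projection minimizes a linear function, namely its own gradient. The difference between the minimizers of two linear functions splits into transfers between pairs of elements, each of which is consistent with both functions. This reduces the comparison to two coordinates, even when the projections lie on different faces.

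**Lemma 2.1.** *Let $x$ and $z$ minimize $a^Tx$ and $b^Tz$ over $B(f)$. Then $x-z=\sum\alpha_{ij}(\chi_i-\chi_j)$ with all $\alpha_{ij}>0$, where every pair $(i,j)$ in the sum satisfies*
$$x_i>z_i,\qquad x_j<z_j,\qquad a_i\le a_j,\qquad b_i\ge b_j .$$

Let $E^-$ be the set of coordinates that the projection lowers, that is, those with $\Pi_w(y)_e<y_e$. Let $E^+$ be the set of those it raises. Our main result is the following.

**Theorem 2.2.** *Let $f$ be submodular, $x=\Pi_w(y)$ and $z=\Pi_v(y)$.*

1. *The sets $E^-$ and $E^+$ are the same for $w$ and $v$.*
2. *If $w\unrhd v$, then $x|_{E^-}\prec z|_{E^-}$ and $z|_{E^+}\prec x|_{E^+}$.*
3. *Conversely, suppose $w$ and $v$ have the same open domain and the conclusion of part 2 holds for all $f$ and $y$ with $n=2$. Then $w\unrhd v$.*

Part 1 is a known consequence of the link between separable problems and submodular minimization [2, Chapter 8]. It is included so that part 2 can be stated.

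**Projections over Polymatroids** Let $y>0$. Lowering a coordinate that exceeds $y_e$ down to $y_e$ decreases the divergence, and so does raising a smaller coordinate towards $y_e$. Projecting $y$ onto a polymatroid $P$ is therefore the same as projecting it onto the set of maximal points of $P\cap[0,y]$. That set is a base polytope [11] lying below $y$, so $E^+=\emptyset$. The next statement thus applies to all polymatroids, and gives (1).

**Corollary 2.3.** *Suppose that every base is coordinatewise at most $y$. Let $x^{\min}$ be the minimum norm base, and let $x^{\rm gr}$ be a greedy vertex for a nonincreasing order of $y$. If $w\unrhd v$, then*
$$x^{\min}\prec\Pi_w(y)\prec\Pi_v(y)\prec x^{\rm gr}.$$
*For $w''(u)=e^{su}$, the projection tends to $x^{\min}$ as $s\to-\infty$. If the entries of $y$ are distinct, it tends to $x^{\rm gr}$ as $s\to+\infty$.*

For distinct entries, these two bases give the exact infimum and supremum, over all mirror maps, of any continuous Schur-convex function of the projection.

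The class of feasible sets cannot be enlarged within down-closed convex bodies. Here $K\subseteq\mathbb R_+^E$ is *down-closed* if $0\le x'\le x\in K$ implies $x'\in K$. As usual, the KL projection vanishes wherever $y$ does.

**Theorem 2.4.** *Let $K\subseteq\mathbb R^E_+$ be compact, convex and down-closed, with nonempty interior. The following are equivalent.*

1. *$K$ is a polymatroid.*
2. *For every $y\ge0$, the KL projection of $y$ onto $K$ is majorized by the Euclidean projection.*
3. *For every $y\ge 0$, these two projections have the same coordinate sum.*

**Distance between Projections** The same transfers control how far the projection moves, whether or not the two maps are comparable.

**Proposition 2.5.** *Suppose $0<\mu\le w''\le\kappa\mu$ on $I_w$, with $\kappa>1$. Let $x=\Pi_w(y)$, and let $z$ be the Euclidean projection of $y$ onto $B(f)$. Then $\kappa^{-1}|z_e-y_e|\le|x_e-y_e|\le\kappa|z_e-y_e|$ for every $e$, and*
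$$\|x-z\|_1\le 2\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\|z-y\|_1 .$$
*The last bound is attained for every $\kappa$ with $\sqrt\kappa$ rational.*

**Lazy Mirror Descent** So far the primal point $y$ has been fixed. Lazy mirror descent instead fixes a cumulative loss vector $c$ and plays $R_w(c)=\arg\min_{x\in B(f)}c^Tx+\sum_e w(x_e)$, which we assume is attained in the same sense as above. The relevant order on mirror maps is then a different one.

**Proposition 2.6.** *If $I_w\subseteq I_v$ and $w-v$ is convex on $I_w$, then $R_w(c)\prec R_v(c)$ for every $c$.*

Take $w$ to be a multiple of $v$. On any fixed sequence of linear losses, the iterate with a smaller step size is then majorized, in every round, by the iterate with a larger one.

**Cardinality-based Submodular Functions** Let $f(S)=g(|S|)$ with $g$ concave. Number the elements so that $y_1\ge\dots\ge y_n$, and write $[k]=\{1,\dots,k\}$. Let $T_w\subseteq\{0,\dots,n\}$ be the set of $k$ for which $[k]$ is tight at $\Pi_w(y)$. Following [12], we count calls to an oracle that returns the solution $\lambda$ of
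$$\sum_{e=k+1}^{l}(w')^{-1}\big(\lambda+w'(y_e)\big)=g(l)-g(k). \tag{2}$$
For the algorithmic claim only, we assume that (2) has a solution for all $0\le k<l\le n$.

**Theorem 2.7.** *Let $f$ be cardinality-based. Along any chain of mirror maps, each index enters or leaves $T_w$ at most once, and the projections of $y$ lie in the relative interiors of at most $n$ faces. For a chain of $m\ge2$ maps, all the sets $T_w$ can be found with $O(n\log m)$ oracle calls. Any coordinate of any of the $m$ projections then takes one further call.*

Without symmetry the projections are still ordered by Theorem 2.2, but they can pass through many more faces.

**Theorem 2.8.** *For every even $n$, there are a monotone submodular $f$ and a vector $y>0$ such that the points $\Pi_{w_\beta}(y)$, $1<\beta\le2$, meet the relative interiors of at least $2^{n/2}$ faces of $B(f)$.*

## A Comparing Projections on Base Polytopes

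**Proof of Lemma 2.1:** We sweep from one cost vector to the other, as is standard in parametric matroid optimization (see, e.g., [8]). Call $(i,j)$ *good* if $a_i\le a_j$ and $b_i\ge b_j$. This relation is transitive.

Put $d=a-b$ and $c_t=b+td$. Choose $0=t_0<\dots<t_m=1$ so that the weak order of the coordinates of $c_t$ is constant on each interval $(t_{k-1},t_k)$. By (G), a single base $u_k$ minimizes $c_t$ throughout that interval, and by continuity also at its endpoints. Set $u_0=z$ and $u_{m+1}=x$.

Fix $0\le k\le m$ and let $\Delta=u_{k+1}-u_k$. Both bases minimize $c_{t_k}$, so (G) gives $\Delta(C)=0$ for each class $C$ of elements with equal $c_{t_k}$-value. We claim that
$$\Delta(\{e\in C:d_e\le s\})\ge0\quad\text{for all } s. \tag{3}$$
Let $L$ be the union of the classes below $C$, so that $\Delta(L)=0$.

- If $k<m$, then $L\cup\{e\in C:d_e\le s\}$ is a sublevel set of $c_t$ for $t$ slightly above $t_k$. It is tight for $u_{k+1}$, and $u_k$ is feasible. This gives (3).
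- If $k=m$, then $L\cup\{e\in C:d_e>s\}$ is a sublevel set of $c_t$ for $t$ slightly below $1$. It is tight for $u_m$, so $\Delta$ has nonpositive sum on it. Since $\Delta(C)=0$, (3) follows.

By (3) and $\Delta(C)=0$, the restriction of $\Delta$ to $C$ is a nonnegative combination of vectors $\chi_i-\chi_j$ with $i,j\in C$ and $d_i\le d_j$. These pairs are good, because $a=c_{t_k}+(1-t_k)d$ and $b=c_{t_k}-t_kd$.

Summing over $k$ writes $x-z$ as a nonnegative combination over good pairs. Take such a combination with $\sum\alpha_{ij}$ minimum, and discard its zero terms. No element $j$ occurs both in a pair $(i,j)$ and in a pair $(j,l)$, since we could shortcut to $(i,l)$, or cancel if $i=l$, and reduce the sum. Hence $x_i>z_i$ and $x_j<z_j$ for each pair $(i,j)$ that occurs. ∎

We need two elementary facts. For $p\le q$, write $W[p,q]=w'(q)-w'(p)$ and $V[p,q]=v'(q)-v'(p)$. Both quantities strictly increase when the interval is enlarged.

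**Lemma A.1.** *If $x-z=\sum\alpha_{ij}(\chi_i-\chi_j)$ with $\alpha_{ij}>0$ and $x_i\le x_j$ for each pair, then $x\prec z$.*

*Proof.* For convex $\rho$ with right derivative $\rho'$,
$$\sum_e\big(\rho(z_e)-\rho(x_e)\big)\ge\sum_e\rho'(x_e)(z_e-x_e)=\sum\alpha_{ij}\big(\rho'(x_j)-\rho'(x_i)\big)\ge0.\qquad∎$$

**Lemma A.2.** *Let $w\unrhd v$ and $[p,q],[r,s]\subseteq I_w\cap I_v$. If $W[p,q]>W[r,s]$ and $V[p,q]<V[r,s]$, then $p<r$ and $q<s$.*

*Proof.* Both intervals have positive length, and neither contains the other. If the conclusion fails, then $r<p$ and $s<q$. The ratio $W/V$ is a chord slope of the concave function $\tau$, so $W[r,s]/V[r,s]\ge W[p,q]/V[p,q]$. This contradicts the hypotheses. ∎

**Proof of Theorem 2.2:** Apply Lemma 2.1 to the gradients $a_e=w'(x_e)-w'(y_e)$ and $b_e=v'(z_e)-v'(y_e)$.

*Part 1.* The signs of $a_e$ and $b_e$ are those of $x_e-y_e$ and $z_e-y_e$. For each pair $(i,j)$, the four inequalities of the lemma therefore give
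$$\operatorname{sgn}(x_i-y_i)\le\operatorname{sgn}(x_j-y_j)\le\operatorname{sgn}(z_j-y_j)\le\operatorname{sgn}(z_i-y_i)\le\operatorname{sgn}(x_i-y_i).$$
These signs are all equal, and they are nonzero since $x_i\ne z_i$. An element in no pair has $x_e=z_e$. This proves part 1, and shows that each pair lies inside $E^-$ or inside $E^+$.

*Part 2.* Consider a pair in $E^-$, so that $z_i<x_i<y_i$ and $x_j<z_j<y_j$. The intervals $[x_i,y_i]$ and $[z_j,y_j]$ lie in both domains. From $a_i\le a_j$ and $b_i\ge b_j$ we get
$$W[x_i,y_i]\ge W[x_j,y_j]>W[z_j,y_j],\qquad V[x_i,y_i]<V[z_i,y_i]\le V[z_j,y_j].$$
Lemma A.2 gives $y_i<y_j$. If $x_j\le x_i$, then $[x_i,y_i]$ would be properly contained in $[x_j,y_j]$, contradicting the first inequality. Hence
$$y_i<y_j\quad\text{and}\quad z_i<x_i<x_j<z_j\qquad\text{for pairs in }E^-. \tag{4}$$

For a pair in $E^+$ we have $y_i<z_i<x_i$ and $y_j<x_j<z_j$. Now
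$$W[y_j,x_j]\ge W[y_i,x_i]>W[y_i,z_i],\qquad V[y_j,x_j]<V[y_j,z_j]\le V[y_i,z_i].$$
Lemma A.2 gives $y_j<y_i$, and the last inequality then rules out $z_i\le z_j$. Hence
$$y_j<y_i\quad\text{and}\quad x_j<z_j<z_i<x_i\qquad\text{for pairs in }E^+. \tag{5}$$
Part 2 follows by applying Lemma A.1 to $x-z$ on $E^-$ and to $z-x$ on $E^+$.

*Part 3.* Suppose the continuous function $\tau=w'\circ(v')^{-1}$ is not concave. Then it is not midpoint concave, so there are $p<q<r$ with $V[p,q]=V[q,r]$ and $W[p,q]<W[q,r]$. Let $y=(q,r)$, and for a small $\eta>0$ set
$$f(\{1\})=p+\eta,\qquad f(\{2\})=q+\eta,\qquad f(\{1,2\})=p+q.$$
Then $B(f)=\{(p-t,q+t):|t|\le\eta\}$ lies in the domain, and $E^-=E$. The two entries of the $v$-gradient agree at $t=0$, so $z=(p,q)$. The derivative of $D_w$ with respect to $t$ at $t=0$ is $W[p,q]-W[q,r]<0$. Thus $x_2>q=\max_e z_e$, and $x\not\prec z$. ∎

**Proof of Corollary 2.3:** The first relation is the least majorization property of $x^{\min}$ [10, 6, 19]. The second is Theorem 2.2 with $E^+=\emptyset$, since both projections equal $y$ outside $E^-$.

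For the third, apply Lemma 2.1 to $x=\Pi_v(y)$ with its gradient $a$, and to $z=x^{\rm gr}$ with $b=-y$. Each pair has $y_i\le y_j$ and
$$v'(x_i)-v'(x_j)\le v'(y_i)-v'(y_j)\le0.$$
So $x_i\le x_j$, and Lemma A.1 applies.

Let $x^s$ be the projection for $w''(u)=e^{su}$, and let $\bar x$ be a limit of $x^s$ along a sequence $s\to-\infty$ or $s\to+\infty$. Suppose $\bar x+\eta(\chi_j-\chi_i)\in B(f)$ for some $i\ne j$ and $\eta>0$. No set containing $j$ but not $i$ is tight for $\bar x$, so eventually none is tight for $x^s$. By (G), the gradient at $x^s$ then has $a_j\ge a_i$, that is,
$$\int_{x^s_j}^{y_j}e^{su}\,du\le\int_{x^s_i}^{y_i}e^{su}\,du .$$
The interval on the left has length bounded away from zero, because $\bar x_j+\eta\le y_j$. Comparing exponential rates gives $\bar x_j\ge\bar x_i$ if $s\to-\infty$, and $y_j\le y_i$ if $s\to+\infty$.

The feasible directions $\chi_j-\chi_i$ generate the tangent cone of $B(f)$ at $\bar x$ [11]. In the first case $\bar x$ therefore minimizes $\|x\|^2$. In the second it maximizes $y^Tx$, and for distinct entries the only maximizer is $x^{\rm gr}$. Compactness of $B(f)$ gives convergence. ∎

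**Proof of Theorem 2.4:** Both projections vanish where $y_e=0$. After deleting those coordinates, $1\Rightarrow2$ is Corollary 2.3. The implication $2\Rightarrow3$ is immediate.

Assume 3. Let $\sigma(c)=\max_{x\in K}c^Tx$ and $r(S)=\sigma(\chi_S)$. Take $c\ge0$ with support $S\neq\emptyset$. Since $K$ is down-closed, $c$ has a maximizer $z\in K$ supported in $S$. For $t>0$, the Euclidean projection of $y=z+tc$ is $z$.

As $t\to\infty$, we have $\log y_e=\log t+O(1)$ for $e\in S$. Hence, uniformly over $x\in K$ supported in $S$,
$$D_{\rm KL}(x,y)=y(S)-x(S)\log t+O(1).$$
The coordinate sum of the KL projection therefore tends to $r(S)$, and 3 gives $z(S)=r(S)$. So $z$ maximizes both $c$ and $\chi_S$, which yields
$$\sigma(c+s\chi_S)=\sigma(c)+s\,r(S)\qquad(s\ge0).$$
By continuity this holds for every $c\ge0$ whose support is contained in $S$. Induction on the size of the support now gives
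$$\sigma(c)=\int_0^\infty r(\{e:c_e>s\})\,ds\qquad(c\ge0).$$
In particular,
$$r(A\cup B)+r(A\cap B)=\sigma(\chi_A+\chi_B)\le r(A)+r(B).$$
Thus $r$ is submodular, and it is clearly monotone. By the greedy algorithm, the same integral is the support function of $P(r)$ on $\mathbb R_+^E$. A down-closed convex body is determined by its support function on $\mathbb R_+^E$, so $K=P(r)$. ∎

**Proof of Proposition 2.5:** Use the pairs from part 1 of the proof of Theorem 2.2, with $v(u)=u^2/2$. Put $r_e=|z_e-y_e|$ and $s_e=|x_e-y_e|$. Elements in no pair have $s_e=r_e$. The others have $r_e>0$, and we put $\theta_e=s_e/r_e$.

For a pair $(i,j)$, let $(p,q)=(i,j)$ if it lies in $E^-$, and $(p,q)=(j,i)$ if it lies in $E^+$. In both cases
$$\theta_p<1<\theta_q,\qquad r_p\le r_q,\qquad \mu s_q\le|a_q|\le|a_p|\le\kappa\mu s_p .$$
So $\theta_q\le\kappa\theta_p$, and both ratios lie in $[1/\kappa,\kappa]$. This is the coordinatewise claim. By Cauchy–Schwarz,
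$$\frac1{1-\theta_p}+\frac1{\theta_q-1}\ \ge\ \frac{\kappa}{\kappa-\kappa\theta_p}+\frac1{\kappa\theta_p-1}\ \ge\ \frac{(\sqrt\kappa+1)^2}{\kappa-1}=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The coefficients of the pairs containing $e$ sum to $|x_e-z_e|=r_e|\theta_e-1|$. Therefore
$$\|z-y\|_1\ge\sum\alpha_{ij}\Big(\frac1{|\theta_i-1|}+\frac1{|\theta_j-1|}\Big)\ge\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\cdot\frac{\|x-z\|_1}{2}.$$

For sharpness, let $\sqrt\kappa=n_1/n_2$, $n=n_1+n_2$ and $Y=2\sqrt\kappa$. Let $y$ have $n_1$ entries equal to $Y$ and $n_2$ entries equal to $3Y$. Project onto the simplex $\{x\ge0:x(E)=y(E)-n\}$. Take $w''=\kappa$ below $Y$ and $w''=1$ above $2Y$, interpolated linearly in between. Then $z$ lowers every entry by $1$, while $x$ lowers the two groups by $1/\sqrt\kappa$ and $\sqrt\kappa$ respectively. So $\|x-z\|_1=2n_2(\sqrt\kappa-1)$ and $\|z-y\|_1=n_2(\sqrt\kappa+1)$. ∎

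**Proof of Proposition 2.6:** Apply Lemma 2.1 to $x=R_w(c)$ and $z=R_v(c)$, with $a_e=c_e+w'(x_e)$ and $b_e=c_e+v'(z_e)$. Each pair satisfies
$$w'(x_j)-w'(x_i)\ge c_i-c_j\ge v'(z_j)-v'(z_i)>v'(x_j)-v'(x_i).$$
Since $(w-v)'$ is nondecreasing, $x_i<x_j$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 2.7:** *Order.* We first recover the order preservation observed in [12]. Let $x=\Pi_w(y)$ have gradient $a$. If $a_i<a_j$, then by (G) some tight set contains $i$ but not $j$. Replacing $i$ by $j$ does not change the value of $f$, so feasibility gives $x_i\ge x_j$. Together with $a_i<a_j$, this forces $y_i>y_j$. Hence $a_1\le\dots\le a_n$.

If $y_i\ge y_j$ and $x_i<x_j$, then $a_i<a_j$, which we have just seen implies $x_i\ge x_j$. Hence also $x_1\ge\dots\ge x_n$. Since $a$ is nondecreasing, $E^-$ is a prefix and $E^+$ is a suffix.

*Monotonicity.* Let $z=\Pi_v(y)$ with $w\unrhd v$. By (4), $j$ precedes $i$ in each pair $(i,j)$ of $E^-$. By (5), $i$ precedes $j$ in each pair of $E^+$. Thus $x([k])\le z([k])$ for $k\le|E^-|$, and $x([k])\ge z([k])$ for $k\ge|E^-|$. Each prefix sum is therefore monotone along a chain, and each of $1,\dots,n-1$ changes its membership in $T_w$ at most once. So at most $n$ different sets $T_w$ occur.

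*$T_w$ determines the face.* Let $S$ be tight for $x$, with $|S|=k$. Then $k\in T_w$. If $S\ne[k]$, then $x_k=x_{k+1}$, and $S$ differs from $[k]$ only within the maximal run $x_p=\dots=x_q$ that contains $k$ and $k+1$.

Whenever $l\in T_w$ and $x_l=x_{l+1}$, feasibility and concavity give
$$g(l)-g(l-1)\le x_l=x_{l+1}\le g(l+1)-g(l)\le g(l)-g(l-1),$$
so $l-1,l+1\in T_w$. Starting from $l=k$, we get $p-1,\dots,q\in T_w$. Any projection with the same tight prefixes thus agrees with $x$ on the run, and has $S$ tight as well. Two such projections have the same tight sets, and so lie in the relative interior of the same face.

*Algorithm.* Suppose we know disjoint sets $Q\supseteq\{0,n\}$ and $U$ with $Q\subseteq T_w\subseteq Q\cup U$. We find $T_w$ with at most $3|U|$ calls by pooling adjacent violators [3, 13].

Consider minimizing $D_w(x,y)$ subject to $x([k])=g(k)$ for $k\in Q$ and $x([k])\le g(k)$ for $k\in U$. A feasible point is the unique minimizer if its gradient satisfies $a_k\le a_{k+1}$ at the tight indices of $U$, and $a_k=a_{k+1}$ at all other indices outside $Q$. By (G) and the order established above, $\Pi_w(y)$ is such a point.

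The problem splits into segments between consecutive indices of $Q$. Segments with no index of $U$ need no calls. Cut each remaining segment into blocks at its indices of $U$. Give each block the level $\lambda$ that solves (2), and hence the coordinates $(w')^{-1}(\lambda+w'(y_e))$. While some block has a strictly larger level than the next block of its segment, merge the two and solve (2) again.

The new level lies strictly between the old ones. So the coordinates of the left block fall, those of the right block rise, and every prefix sum strictly inside the merged block falls. Each index of $U$ inside a block is therefore strictly slack, while block boundaries are tight. At termination the levels are nondecreasing within each segment, so the optimality condition holds. Thus $T_w$ consists of $Q$ and the surviving boundaries. A segment with $d\ge1$ indices of $U$ uses at most $2d+1\le3d$ calls.

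Given a chain $w_1,\dots,w_m$, treat $w_1$ and $w_m$ with $Q=\{0,n\}$ and $U=[n-1]$. Then bisect. If $T$ and $T'$ are known at the two ends of a range, treat its middle map with $Q=T\cap T'$ and $U=T\triangle T'$, which is valid by monotonicity. Each index changes at most once along the chain, so the sets $U$ at one depth of the recursion are disjoint. Each of the $O(\log m)$ depths thus costs at most $3n$ calls.

Finally, the gradient is constant between consecutive indices of $T_w$, so one call determines any requested coordinate. ∎

**Proof of Theorem 2.8:** We first build a parametric minimum cut problem that counts in binary. Exponential examples of this kind go back to Carstensen [5] (see also [1]). We then make the exponent of the mirror map act as its parameter.

*Step 1: a counter.* For each $k\ge0$ we construct a submodular $F_k$ with $F_k(\emptyset)=0$ on a set $E_k$ of size $2k$, and a vector $d$ on $E_k$, with the following property. For $t=0,\dots,2^k-1$, the function $F_k(S)-t\,d(S)$ has a unique minimizer $S_t$, and these minimizers are distinct sets of size $k$.

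The case $k=0$ is trivial. Given $F_k$ and $d$, let $M=2^k$, $d^\pm=\max(\pm d,0)$ and $N>2M\|d\|_1$. Add two elements $p,q$ with $d_p=N$ and $d_q=-N$. Writing $S'=S\cap E_k$, set
$$F_{k+1}(S)=F_k(S')+M\mathbf 1_{q\notin S}\,d^+(S')+M\mathbf 1_{p\in S}\,d^-(E_k\setminus S')+N\big(M-\tfrac12\big)(\mathbf 1_{p\in S}-\mathbf 1_{q\in S}).$$
The two middle terms are directed cut functions and the last is modular, so $F_{k+1}$ is submodular.

In $F_{k+1}(S)-t\,d(S)$, the coefficient of $\mathbf 1_{p\in S}-\mathbf 1_{q\in S}$ is $N(M-\frac12-t)$. For integer $t$, its absolute value exceeds any change in the middle terms caused by moving $p$ or $q$. There are two cases.

- For $t<M$, every minimizer contains $q$ but not $p$. The remaining objective is $F_k(S')-t\,d(S')$ plus a constant.
- For $t\ge M$, every minimizer contains $p$ but not $q$. The remaining objective is $F_k(S')-(t-M)d(S')$ plus a constant.

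This completes the induction.

Now take $k=n/2$ and $F(S)=F_k(S)+\eta|S|(n-|S|)$, with $\eta>0$ small enough to keep the unique minimizers $S_t$. The submodular inequality for $F$ is strict on every pair of incomparable sets.

*Step 2: the mirror map as parameter.* Let $H(r)=\int_{r-1}^r\log u\,du$ for $r\ge2$. This function is continuous, increasing and unbounded. For a large constant $C$ we can therefore choose $y_e>2$ with $H(y_e)=C-d_e$ for every $e$.

For small $\varepsilon$, define $u_e(\varepsilon)$ by
$$w_{2-\varepsilon}'(y_e)-w_{2-\varepsilon}'(u_e(\varepsilon))=\int_{u_e(\varepsilon)}^{y_e}u^{-\varepsilon}\,du=1-C\varepsilon .$$
By the implicit function theorem $u_e$ is smooth, with $u_e(0)=y_e-1$ and $u_e'(0)=C-H(y_e)=d_e$.

Let $f(S)=y(S)-|S|+\delta F(S)$. For small $\delta>0$, this function is monotone and submodular, and $B(f)$ lies in the open positive orthant. For $t\in\{0,\dots,2^k-1\}$ and $u=u(\delta t)$,
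$$f(S)-u(S)=\delta\big(F(S)-t\,d(S)\big)+O(\delta^2).$$
Fix $\delta<2^{-k}$ so small that $S_t$ is the unique minimizer of the left side for each such $t$.

Let $x$ be the projection of $y$ under $w_{2-\delta t}$, with gradient $a$. The set
$$S=\{e:x_e\le u_e\}=\{e:a_e\le-(1-C\delta t)\}$$
is tight by (G). For every $T\subseteq E$,
$$f(S)-u(S)=(x-u)(S)\le(x-u)(T)\le f(T)-u(T).$$
Hence $S=S_t$.

Two distinct sets $S_t$ have the same size, so they are incomparable. If both were tight for one base, the submodular inequality would hold with equality on them, contrary to the choice of $F$. The $2^k$ projections therefore have pairwise different families of tight sets, and lie in the relative interiors of different faces. ∎
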